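\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\T{\mathbb T}
\def\M{\mathbb M}
\def\calL{\mathcal L}
\def\calC{\mathcal C}
\def\calF{\mathcal F}
\def\calJ{\mathcal J}
\def\calA{\mathcal A}
\def\calN{\mathcal N}
\def\calV{\mathcal V}
\def\la{\lambda}
\def\eps{\varepsilon}
\def\1{\mathbf 1}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title[Robustness of ISS without spectrum determined growth]{Robustness of input-to-state stability for positive systems without spectrum determined growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
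\subjclass[2020]{93C28. 93D25. 47D06. 47B65. 46B42}
\keywords{Positive semigroups. Input-to-state stability. Small-gain condition. Admissible control operator. Growth bound}

\begin{document}

\begin{abstract}
We study systems governed by a positive semigroup on a Banach lattice, under a positive perturbation $P$ that is $L^p$-admissible for some $p<\infty$. El Gantouh, Liu, Lu and Cao proved that exponential input-to-state stability (ISS) is preserved exactly when $r(R(0,A_{-1})P)<1$, provided that the perturbed semigroup has spectrum determined growth. We give a necessary and sufficient condition without this hypothesis. On every Banach lattice it reduces to their small-gain condition if $P$ is dominated by a finite sum of positive admissible feedbacks through Lebesgue spaces or $AM$-spaces. We then show, for $1<\nu<\infty$ and an arbitrary Banach lattice $E$, that the small-gain condition suffices for all positive systems on $L^\nu(0,1;E)$ if and only if $E$ is lattice isomorphic to an $L^\nu$-space. This yields a converse to Weis' stability theorem. We answer the same question for the reflexive Lorentz spaces $L^{\sigma,\nu}(0,1)$ and for $L^{\nu(\cdot)}(0,1)$ with bounded exponent. We also characterize, for each $p<\infty$, the positive semigroups for which all positive control operators are $L^p$-admissible. A vector-valued renewal equation illustrates the stability results.
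\end{abstract}

\maketitle

\section{Introduction}\label{Sec:1}
This paper asks when a static gain decides whether a positive system remains input-to-state stable under a positive perturbation. Our starting point is the system
\begin{align}\label{sys}
\dot z(t)=Az(t)+Bu(t),\quad t>0,\qquad z(0)=x.
\end{align}
Throughout, $A$ generates a positive C$_0$-semigroup $\T=(T(t))_{t\ge0}$ on a Banach lattice $X$, with spectral bound $s(A)$ and growth bound $\omega_0(A)$. We fix $\la_0>s(A)$ and write $X_{-1}$ for the completion of $X$ under $\|x\|_{-1}:=\|R(\la_0,A)x\|$. The extensions of $A$ and $T(t)$ to $X_{-1}$ are $A_{-1}$ and $T_{-1}(t)$. The input space $U$ is a Banach space and $B\in\calL(U,X_{-1})$.

\begin{definition}
Let $1\le p<\infty$. We call $B$ \emph{$L^p$-admissible} if
\begin{align*}
\Phi_tu:=\int_0^tT_{-1}(t-s)Bu(s)\,ds
\end{align*}
lies in $X$ for one, equivalently every, $t>0$ and all $u\in L^p(\R_+;U)$.
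\end{definition}

In that case $t\mapsto\Phi_tu$ is continuous in $X$, and $\|\Phi_tu\|\le\kappa\|u\|_{L^p(0,t;U)}$ with $\kappa$ uniform for bounded $t$; see \cite{WC}. Given a positive $L^p$-admissible operator $P\in\calL(X,X_{-1})$, we compare \eqref{sys} with its Desch--Schappacher perturbation
\begin{align}\label{pert}
\dot z(t)=(A_{-1}+P)z(t)+Bu(t),\quad t>0,\qquad z(0)=x.
\end{align}
The part $A_P$ of $A_{-1}+P$ in $X$ generates a positive semigroup $\mathbb S=(S(t))_{t\ge0}$.

El Gantouh, Liu, Lu and Cao \cite{ELLC} proved two theorems about these systems. According to \cite[Thm.~2.1]{ELLC}, the inverse estimate
\begin{align}\label{inverse}
\|R(\la_0,A)x\|\ge c\|x\|,\qquad x\in X_+,
\end{align}
with $c>0$ makes every positive control operator on a Banach lattice $U$ $L^1$-admissible. According to \cite[Thm.~3.1]{ELLC}, for $L^q$-admissible $B$ with $q<\infty$, exponential $L^q$-input-to-state stability ($eL^q$-ISS, see Definition \ref{D:ISS}) obeys the small-gain rule
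\begin{align}\label{SG}
\text{\eqref{pert} is $eL^q$-ISS}\iff\text{\eqref{sys} is $eL^q$-ISS and }r(R(0,A_{-1})P)<1,
\end{align}
provided that $\mathbb S$ has spectrum determined growth, that is, $s(A_P)=\omega_0(A_P)$. The proof rests on the equivalence
\begin{align}\label{spectral}
s(A_P)<0\iff s(A)<0\ \text{ and }\ r(R(0,A_{-1})P)<1,
\end{align}
see \cite[Thm.~3.2]{BJVW} and \cite[Lem.~3.1]{ELLC}. The passage from the spectrum to the decay of solutions is thus assumed, and it is assumed for the semigroup that one wants to understand.

This hypothesis is automatic on $L^\nu$-spaces by Weis' theorem \cite{Weis1,Weis2} (see also \cite{MS,Vogt}), on $AM$-spaces (see \cite{AG}), and under \eqref{inverse} (see \cite{BaRo,Arendt} and \cite[Prop.~3.3]{ELLC}). It can also be derived from norm continuity assumptions \cite{BNP}. On the other hand, spectrum determined growth fails for certain positive semigroups on intersections of Lebesgue spaces \cite{GVW} and on further rearrangement invariant spaces \cite{vN}. Convexity and concavity of the lattice give decay at the spectral rate for smoother initial data \cite{RV}. Recent work treats unbounded boundary feedback \cite{EZZL,EM}, which we do not consider; the ISS theorem \cite[Thm.~3.2]{EZZL} again assumes an inverse estimate. Generation under factorized positive perturbations is studied in \cite{BE}, and automatic admissibility in \cite{AGPS}.

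We improve both theorems of \cite{ELLC}. Our main result, Theorem \ref{T:main}, characterizes the $eL^q$-ISS of \eqref{pert} on every Banach lattice, for $1\le q\le\infty$, with no hypothesis on $\mathbb S$. It is based on a formula that expresses the spectral radius of the feedback loop as the maximum of the static gain $r(R(0,A_{-1})P)$ and a residual gain. The residual gain vanishes, and so \eqref{SG} holds, whenever $P$ is dominated by a finite sum of positive admissible feedbacks through Lebesgue spaces or $AM$-spaces. The exponents may differ, no compactness is needed, and $\mathbb S$ may fail to have spectrum determined growth.

Secondly, we determine when \eqref{SG} holds for \emph{all} $A$, $P$ and $B$ on three families of state spaces (Theorem \ref{T:sharp}). For $L^\nu(\Omega;E)$, where $1<\nu<\infty$, $L^\nu(\Omega)$ is infinite-dimensional and $E$ is any Banach lattice, this happens if and only if $E$ is lattice isomorphic to an $L^\nu$-space. The other two families are Lorentz spaces and variable exponent spaces. In all negative cases, ISS can be destroyed by a bounded positive perturbation whose static gain is zero.

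Thirdly, we show that \eqref{inverse} is also necessary for the conclusion of \cite[Thm.~2.1]{ELLC}, and that it is the case $p=1$ of a characterization valid for all $p<\infty$ (Theorem \ref{T:adm}).

\medskip
Outline of the paper: Section \ref{Sec:2} treats admissibility. The robustness theorem is proved in Section \ref{Sec:3}, and the classification of state spaces in Section \ref{Sec:4}. Section \ref{Sec:5} applies both to a renewal equation.

\medskip
{\bf Notation and terminology:} Banach lattices are real, and spectra refer to complexifications. We write $r(\cdot)$ for the spectral radius, $E'$ for the dual of $E$, $p'$ for the conjugate exponent of $p$, and $\calL_+$ for the positive bounded operators. The positive cone $X_{-1,+}$ is the closure of $X_+$ in $X_{-1}$, and $X\cap X_{-1,+}=X_+$ by \cite[Prop.~2.3]{BJVW}. A \emph{Lebesgue space} is a space $L^\nu(\mu)$ with $1\le\nu<\infty$. An \emph{$AM$-space} is a Banach lattice with $\|x\vee y\|=\max\{\|x\|,\|y\|\}$ for $x,y\ge0$. We often use that the norm of a positive operator between Banach lattices can be computed on the positive cone. The letter $c$ denotes constants that may change from line to line.

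\section{Admissibility of all positive control operators}\label{Sec:2}
Besides \eqref{inverse}, we shall use the weaker \emph{delayed inverse estimate}: for every $\eps>0$ there is $c_\eps>0$ such that
\begin{align}\label{delayed}
\|T(\eps)x\|\le c_\eps\|x\|_{-1},\qquad x\in X_+.
\end{align}
Neither estimate depends on $\la_0$, since different choices give equivalent norms.

\begin{theorem}\label{T:adm}
Let $A$ generate a positive C$_0$-semigroup on a Banach lattice $X$, and let $1\le p<\infty$. The following assertions are equivalent:
\begin{itemize}
\item[(i)] For every Banach lattice $U$, every $B\in\calL_+(U,X_{-1})$ is $L^p$-admissible.
\item[(ii)] There is $C>0$ such that, for all $n\ge1$ and $x_1,\dots,x_n\in X_+$,
\begin{align*}
\Big\|\sum_{j=1}^n2^{-j/p'}T(2^{-j})x_j\Big\|\le C\Big(\sum_{j=1}^n\|R(\la_0,A)x_j\|^p\Big)^{1/p}.
\end{align*}
\end{itemize}
They imply \eqref{delayed}. For $p=1$ they are equivalent to \eqref{inverse}.
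\end{theorem}
\begin{proof}
Put $I_j:=(2^{-j},2^{1-j})$. Assume (ii), and let $u:[0,1]\to U_+$ be a step function that vanishes near $0$. The vectors
\begin{align*}
x_j:=2^{j/p'}\int_{I_j}T_{-1}(s-2^{-j})Bu(s)\,ds
\end{align*}
belong to $X\cap X_{-1,+}=X_+$, and H\"older's inequality gives $\|x_j\|_{-1}\le c\|u\|_{L^p(I_j;U)}$. Hence
\begin{align*}
\Big\|\int_0^1T_{-1}(s)Bu(s)\,ds\Big\|=\Big\|\sum_j2^{-j/p'}T(2^{-j})x_j\Big\|\le c\|u\|_{L^p(0,1;U)}.
\end{align*}
Splitting into positive and negative parts and using density, we obtain (i).

Assume (i). Let $\Sigma:=\{x\in X_+:\|x\|_{-1}=1\}$ and $U:=\ell^1(\Sigma)$, and let $B$ map the unit vector with index $x$ to $x$. Every $X_+$-valued step function $f$ has the form $Bu$ for a step function $u$ with $\|u(s)\|=\|f(s)\|_{-1}$. Thus
\begin{align*}
\Big\|\int_0^1T(s)f(s)\,ds\Big\|\le\kappa\|f\|_{L^p(0,1;X_{-1})}.
\end{align*}
By approximation this holds for piecewise continuous $f\ge0$. We get (ii) by taking $f(s)=2^{1+j/p}T(2^{-j}-s)x_j$ on $I_{j+1}$, $1\le j\le n$, and $f=0$ elsewhere.

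A single term in (ii) gives \eqref{delayed}. For $p=1$ it gives $\|T(2^{-j})x\|\le C\|x\|_{-1}$, and \eqref{inverse} follows as $j\to\infty$. Conversely, \eqref{inverse} and the triangle inequality yield (ii) with $p=1$.
\end{proof}

\begin{example}
Let $\T$ be the heat semigroup on $L^2(\R/\Z)$. For $x\ge0$ and $0<t\le1$ we have $\|R(1,A)x\|_2\ge\|x\|_1$ and $\|T(t)x\|_2\le ct^{-1/4}\|x\|_1$. So (ii) holds for $p>4/3$. Estimate \eqref{inverse} fails, because $R(1,A)$ is bounded from $L^1$ to $L^2$.
\end{example}

\section{Robustness of ISS}\label{Sec:3}
From now on, $P\in\calL_+(X,X_{-1})$ is $L^p$-admissible for some $p<\infty$. Set
\begin{align*}
(\calV z)(t):=\int_0^tT_{-1}(t-s)Pz(s)\,ds.
\end{align*}
On $C([0,t_0];X)$ this operator is positive and satisfies $\|\calV z(t)\|^p\le\kappa^p\int_0^t\|z(s)\|^pds$. Hence $\|\calV^n\|\le\kappa^n(t_0^n/n!)^{1/p}$, and $I-\calV$ has a positive inverse. By a \emph{solution} of \eqref{pert} we mean a function $z\in C(\R_+;X)$ with
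\begin{align*}
z(t)=T(t)x+(\calV z)(t)+\Phi_tu,\qquad t\ge0.
\end{align*}
Solutions are unique. For $u=0$ the solution is $S(\cdot)x$, and $0\le T(t)\le S(t)$; see \cite[Sect.~III.3.a]{EN} and \cite[Prop.~3.1]{ELLC}. System \eqref{sys} is the case $P=0$.

\begin{definition}\label{D:ISS}
Let $1\le q\le\infty$. System \eqref{pert} is \emph{$eL^q$-ISS} if there are $M,\omega,G>0$ such that, for all $x\in X$ and $u\in L^q(\R_+;U)$, it has a solution and
\begin{align*}
\|z(t)\|\le Me^{-\omega t}\|x\|+G\|u\|_{L^q(\R_+;U)},\qquad t\ge0.
\end{align*}
\end{definition}

We first eliminate $B$ by a standard argument.

\begin{lemma}\label{L:ISS}
System \eqref{pert} is $eL^q$-ISS if and only if \eqref{sys} is $eL^q$-ISS and $\omega_0(A_P)<0$.
\end{lemma}
\begin{proof}
Let \eqref{pert} be $eL^q$-ISS. Taking $u=0$ gives $\omega_0(A)\le\omega_0(A_P)<0$. Splitting the integral into unit intervals then shows that $\sup_t\|\calV z(t)\|\le c\sup_t\|z(t)\|$. If $z$ solves \eqref{pert} with $x=0$, it follows that $\Phi_tu=z(t)-\calV z(t)$ is continuous in $X$ and bounded by $c\|u\|_{L^q}$. So \eqref{sys} is $eL^q$-ISS.

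For the converse, solutions exist because $I-\calV$ is invertible on bounded intervals. By linearity we may take $x=0$. For an integer $k\ge0$, the function $z(k+\cdot)$ is the solution with initial value $z(k)$ and input $u(k+\cdot)$. Therefore $\|z(k+t)-S(t)z(k)\|\le c\|u\|_{L^q}$ for $0\le t\le1$. Since $\sum_k\|S(k)\|<\infty$, iteration gives $\sup_t\|z(t)\|\le c\|u\|_{L^q}$.
\end{proof}

We test the feedback loop on periodic signals. For a Banach lattice $E$, let $\calC(E)$ be the Banach lattice of continuous $1$-periodic functions $\R\to E$ with the supremum norm, and let $\tau_hf:=f(\cdot-h)$. Operators between Banach lattices act pointwise on such functions. A bounded operator $K:\calC(E)\to\calC(X)$ that commutes with translations maps constants to constants. This defines its \emph{static part} $K^\circ\in\calL(E,X)$. The map $K\mapsto K^\circ$ is multiplicative and contractive.

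Suppose that $\omega_0(A)<0$, and let $D\in\calL_+(E,X_{-1})$ be $L^p$-admissible. For $f\in\calC(E)$ put
\begin{align*}
(\calF_Df)(t):=\int_0^\infty T_{-1}(s)Df(t-s)\,ds=(I-T(1))^{-1}\int_0^1T_{-1}(s)Df(t-s)\,ds.
\end{align*}
Then $\calF_D:\calC(E)\to\calC(X)$ is positive and commutes with translations, and $\calF_D^\circ=R(0,A_{-1})D$. Admissibility gives
\begin{align}\label{smoothing}
\|\calF_Df\|_\infty\le c\|f\|_{L^p(0,1;E)},\qquad\|\calF_D-T(\eps)\tau_\eps\calF_D\|\le\kappa\eps^{1/p}\quad(0<\eps\le1).
\end{align}
Since $I-T(1)$ is injective, $\calF_Df$ is the only $y\in\calC(X)$ such that
\begin{align}\label{periodic}
y(t)=T(t)y(0)+\int_0^tT_{-1}(t-s)Df(s)\,ds,\qquad0\le t\le1.
\end{align}

The next proposition is a positive version of the periodic and input-output criteria in \cite{Pruss,CLMR}.

\begin{proposition}\label{P:loop}
We have $\omega_0(A_P)<0$ if and only if $\omega_0(A)<0$ and $r(\calF_P)<1$.
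\end{proposition}
\begin{proof}
We use the following fact. Let $Q$ be a positive operator on a Banach lattice such that every $x\ge0$ equals $y-Qy$ for some $y\ge0$. Then $r(Q)<1$. Indeed, $\sum_{k<n}Q^kx\le y$, so the operators $\sum_{k<n}Q^k$ are uniformly bounded. As $nQ^{n-1}\le(\sum_{k<n}Q^k)^2$, we get $\|Q^n\|\to0$.

Let $\omega_0(A_P)<0$, so that $\omega_0(A)<0$, and let $0\le g\in\calC(X)$. On $[0,1]$ define
\begin{align*}
y_0:=(I-\calV)^{-1}\calV g,\qquad x:=(I-S(1))^{-1}y_0(1),\qquad y:=S(\cdot)x+y_0.
\end{align*}
Then $y\ge0$, $y(0)=y(1)=x$ and $y=T(\cdot)x+\calV(g+y)$. By \eqref{periodic}, the periodic extension of $y$ equals $\calF_P(g+y)$. Thus $(I-\calF_P)(g+y)=g$, and $r(\calF_P)<1$.

Conversely, let $\omega_0(A)<0$, $r(\calF_P)<1$ and $x\in X_+$. Let $f\in\calC(X)$ be given by $f(t)=6t(1-t)S(t)x$ on $[0,1]$, and put $z:=(I-\calF_P)^{-1}\calF_If\ge0$. By \eqref{periodic},
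\begin{align*}
z(t)=T(t)z(0)+(\calV z)(t)+\int_0^tT(t-s)f(s)\,ds,\qquad0\le t\le1.
\end{align*}
By Fubini's theorem, $S(t)z(0)+\int_0^tS(t-s)f(s)\,ds$ solves the same equation, and so it equals $z(t)$. At $t=1$ this reads $z(0)=S(1)(z(0)+x)$. Hence $y:=z(0)+x$ satisfies $y-S(1)y=x$, and $r(S(1))<1$.
\end{proof}

It remains to compare $r(\calF_P)$ with $r(\calF_P^\circ)$. Let $\calA_+$ be the set of positive operators on $\calC(X)$ that commute with translations. For $0<\delta\le1$ let
\begin{align*}
\calN_\delta:=\{K\in\calA_+:\|K\|\le1,\ \|K^\circ\|\le\delta\}.
\end{align*}

\begin{definition}
An operator $a\in\calA_+$ is \emph{quasi-static} if there are an integer $m\ge1$ and $C,\theta>0$ such that
\begin{align}\label{qs}
\|aK_1aK_2\cdots aK_m\|\le C\delta^\theta\qquad\text{for all }0<\delta\le1\text{ and }K_1,\dots,K_m\in\calN_\delta.
\end{align}
Let $\calJ_+$ be the set of these operators and $\calJ:=\calJ_+-\calJ_+$. The \emph{residual gain} of $F\in\calA_+$ is
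\begin{align*}
r_\calJ(F):=\inf_{n\ge1}\operatorname{dist}(F^n,\calJ)^{1/n},
\end{align*}
where the distance is taken in the operator norm.
\end{definition}

Allowing several factors in \eqref{qs} makes the class stable under addition.

\begin{lemma}\label{L:ideal}
Let $a,b\in\calJ_+$ and $L,L'\in\calA_+$. Then $LaL'$ and $a+b$ belong to $\calJ_+$. So does every element of $\calA_+$ that is dominated by $a$.
\end{lemma}
\begin{proof}
Stability under domination and under positive multiples is clear. We may therefore assume that $a,b,L,L'$ are contractions. The set $\calN_\delta$ is invariant under left and right multiplication by contractions in $\calA_+$. Regrouping the factors in \eqref{qs} thus gives $LaL'\in\calJ_+$.

Let $m_a,m_b$ be the integers attached to $a,b$, and put $m:=m_a+m_b$. Expand $(a+b)K_1\cdots(a+b)K_m$ into $2^m$ words. Each word contains at least $m_a$ letters $a$ or at least $m_b$ letters $b$. In the first case it has the form $L_0aL_1\cdots aL_{m_a}$, where $\|L_0\|\le1$ and each $L_i$ with $i\ge1$ is a product of contractions in $\calA_+$ beginning with some $K_j$. So $L_i\in\calN_\delta$, and \eqref{qs} applies. The second case is symmetric.
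\end{proof}

\begin{proposition}\label{P:radius}
Every $F\in\calA_+$ satisfies $r(F)=\max\{r(F^\circ),r_\calJ(F)\}$.
\end{proposition}
\begin{proof}
The inequality $\ge$ is clear. Suppose that it is strict. After scaling $F$ and replacing it by a power, we have, for some $0<\eta<1$,
\begin{align*}
r(F)=1,\qquad r(F^\circ)<\eta,\qquad F=b_1-b_2+e,\qquad b_1,b_2\in\calJ_+,\qquad\|e\|\le\eta.
\end{align*}
Let $m,C,\theta$ be the constants of $b:=b_1+b_2\in\calJ_+$, and put $H:=I+F+b$. Consider
\begin{align*}
a_n:=F^n-e^n=\sum_{l=0}^{n-1}e^l(b_1-b_2)F^{n-1-l}.
\end{align*}
Since $|ef|\le(F+b)|f|$ and $H^n\ge\sum_{l\le n}(F+b)^l$, we have $|a_nf|\le H^nbH^n|f|$ for $f\in\calC(X)$.

Fix an integer $k\ge1$ with $\|H\|^{2m+1}\eta^{k\theta}<1$, and set $N:=kn$. Because $\|F^N\|\ge1$, the operator
\begin{align*}
K:=\|H\|^{-2n}\|F^N\|^{-1}H^nF^NH^n
\end{align*}
belongs to $\calN_{\eta^N}$ for large $n$. Using $H\ge I$ and \eqref{qs}, we obtain
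\begin{align*}
\|(a_nF^N)^m\|\le\|H^n(bH^nF^NH^n)^m\|\le C\big(\|H\|^{2m+1}\eta^{k\theta}\big)^n\|F^N\|^m.
\end{align*}
Replacing the factors $F^n$ by $a_n$ one at a time, we also obtain
\begin{align*}
\|(F^nF^N)^m-(a_nF^N)^m\|\le m\eta^n(\|F^n\|+1)^{m-1}\|F^N\|^m.
\end{align*}
As $\|F^j\|^{1/j}\to1$, both right-hand sides tend to $0$ when $n\to\infty$. This contradicts $\|F^{m(n+N)}\|\ge1$.
\end{proof}

The following lemma is a periodic form of the convolution inequality behind Weis' theorem; the idea of the proof comes from \cite{Weis2,MS,Vogt}.

\begin{lemma}\label{L:Weis}
Let $E$ be a Lebesgue space or an $AM$-space, and let $L$ be a positive operator on $\calC(E)$ that commutes with translations. Then $\int_0^1\|Lg(t)\|\,dt\le\|L^\circ\|\|g\|_\infty$ for all $g\in\calC(E)$.
\end{lemma}
\begin{proof}
We may assume $g\ge0$. If $E=L^\nu(\mu)$, put $[g]_n:=\big(\frac1n\sum_{j=1}^n(\tau_{j/n}g)^\nu\big)^{1/\nu}$. If $E$ is an $AM$-space, put $\nu:=\infty$ and $[g]_n:=\bigvee_{j=1}^n\tau_{j/n}g$. At each point, $[g]_n$ is the supremum of the sums $\frac1n\sum_jc_j\tau_{j/n}g$, where $(c_j)\ge0$ runs through the unit ball of $L^{\nu'}$ for the normalized counting measure. Applying $L$ to these sums gives $[Lg]_n\le L[g]_n$.

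The function $[g]_n$ is $1/n$-periodic, and $\|[g]_n(t)-[g]_n(0)\|\le\|\tau_tg-g\|_\infty$. So its distance to the constant $[g]_n(0)$ tends to $0$. Also $\|[g]_n(0)\|\le\|g\|_\infty$. Consequently,
\begin{align*}
\frac1n\sum_{j=1}^n\|Lg(j/n)\|\le\|[Lg]_n(0)\|\le\|L^\circ\|\|g\|_\infty+o(1),
\end{align*}
and we let $n\to\infty$.
\end{proof}

These preparations lead to the main theorem.

\begin{theorem}\label{T:main}
Let $A$ generate a positive C$_0$-semigroup on a Banach lattice $X$, and let $P\in\calL_+(X,X_{-1})$ be $L^p$-admissible for some $p<\infty$. Let $B\in\calL(U,X_{-1})$ and $1\le q\le\infty$. The following assertions are equivalent:
\begin{itemize}
\item[(i)] The perturbed system \eqref{pert} is $eL^q$-ISS.
\item[(ii)] The unperturbed system \eqref{sys} is $eL^q$-ISS, $r(R(0,A_{-1})P)<1$ and $r_\calJ(\calF_P)<1$.
\end{itemize}
In each of the following cases, $r_\calJ(\calF_P)=0$ whenever $\omega_0(A)<0$, and hence \eqref{SG} holds:
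\begin{itemize}
\item[(a)] $P\le\sum_{i=1}^kD_iC_i$, where each $E_i$ is a Lebesgue space or an $AM$-space, $C_i\in\calL_+(X,E_i)$, and $D_i\in\calL_+(E_i,X_{-1})$ is $L^p$-admissible.
\item[(b)] $\T$ satisfies the delayed inverse estimate \eqref{delayed}.
\item[(c)] $\T$ is norm continuous on $(0,\infty)$.
\end{itemize}
\end{theorem}
\begin{proof}
If \eqref{sys} is $eL^q$-ISS, then $\omega_0(A)<0$, so the quantities in (ii) are defined. The equivalence follows from Lemma \ref{L:ISS} and Propositions \ref{P:loop} and \ref{P:radius}. Now let $\omega_0(A)<0$. In each case we show that $\calF_P$ lies in the closure of $\calJ_+$.

(a) Put $a:=\calF_{D_i}C_i$ and let $K_1,K_2\in\calN_\delta$. The operator $L:=C_iK_1\calF_{D_i}$ on $\calC(E_i)$ satisfies $\|L\|\le c$ and $\|L^\circ\|\le c\delta$. By Lemma \ref{L:Weis},
\begin{align*}
\|Lg\|_{L^p(0,1;E_i)}\le\|Lg\|_{L^1(0,1;E_i)}^{1/p}\|Lg\|_\infty^{1-1/p}\le c\delta^{1/p}\|g\|_\infty.
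\end{align*}
Since $aK_1aK_2=\calF_{D_i}LC_iK_2$, the first estimate in \eqref{smoothing} gives \eqref{qs} with $m=2$ and $\theta=1/p$. As $\calF_P\le\sum_i\calF_{D_i}C_i$, Lemma \ref{L:ideal} yields $\calF_P\in\calJ_+$.

For (b) and (c) put $a_\eps:=T(\eps)\tau_\eps\calF_P$. By \eqref{smoothing}, $a_\eps\to\calF_P$ as $\eps\to0$. Let $\M f$ be the constant function $\int_0^1f(t)\,dt$. Every $K\in\calA_+$ commutes with $\M$, and $\|\M K\|=\|K^\circ\|$. In particular, $\M\in\calJ_+$.

(b) For $v\in X_{-1,+}$ and $s\ge0$ we have $T(s)R(0,A_{-1})v\le R(0,A_{-1})v$. Hence, for $g\ge0$,
\begin{align*}
0\le R(0,A)\calF_Pg\le(I-T(1))^{-1}R(0,A_{-1})P\,\M g.
\end{align*}
Now \eqref{delayed} gives $\|a_\eps g\|_\infty\le c\|\M g\|_\infty$, with $c$ depending on $\eps$. Thus $\|a_\eps K\|\le c\delta$ for $K\in\calN_\delta$, and $a_\eps\in\calJ_+$.

(c) By \eqref{smoothing},
\begin{align*}
\|a_\eps-\tau_ha_\eps\|\le\|T(\eps)\|\kappa h^{1/p}+\|T(\eps+h)-T(\eps)\|\|\calF_P\|\to0\qquad(h\downarrow0).
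\end{align*}
So $a_\eps$ is the norm limit of $h^{-1}\int_0^h\tau_sa_\eps\,ds$. For $h\le1$ this operator is dominated by $h^{-1}\M a_\eps$, and it belongs to $\calJ_+$ by Lemma \ref{L:ideal}.
\end{proof}

\begin{corollary}
In each of the cases {\rm(a)--(c)} of Theorem \ref{T:main},
\begin{align*}
\omega_0(A_P)=\inf\{\la>\omega_0(A):r(R(\la,A_{-1})P)<1\}.
\end{align*}
\end{corollary}
\begin{proof}
The hypotheses are unchanged when $A$ is replaced by $A-\la$. By \eqref{SG} with $B=0$, we have $\omega_0(A_P)<\la$ exactly when $\la$ lies in the set on the right.
\end{proof}

\begin{remark}
If $s(A_P)=\omega_0(A_P)$, then \eqref{spectral} and Proposition \ref{P:loop} show that the last condition in (ii) follows from the other two. This is the situation of \cite[Thm.~3.1]{ELLC}. Case (a) is not a disguised form of that hypothesis. For example, let $s(A)<\la<\omega_0(A)<0$, and let $P$ be a bounded operator as in (a) with $\|R(\la,A)P\|<1$. Then $s(A_P)<\la<\omega_0(A_P)$, and yet \eqref{SG} holds. Case (b) replaces the estimate \eqref{inverse} of \cite[Prop.~3.3]{ELLC} by a weaker one. Case (c) is classical for bounded $P$.
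\end{remark}

\begin{remark}
It is enough that a part of $P$ has the structure (a). Let $\omega_0(A)<0$ and $P=P_1+P_2$, where $P_1,P_2$ are positive and $L^p$-admissible and $P_1$ satisfies (a). By Lemma \ref{L:ideal}, $\calF_P^n-\calF_{P_2}^n\in\calJ_+$ for all $n$, so $r_\calJ(\calF_P)\le r(\calF_{P_2})$. Hence \eqref{SG} holds as soon as $\omega_0(A_{P_2})<0$.
\end{remark}

\section{State spaces with the small-gain property}\label{Sec:4}
We say that a Banach lattice $X$ has the \emph{small-gain property} if \eqref{SG} holds for all $A$, $P$, $B$ and $q$ as in Theorem \ref{T:main}. Our counterexamples use feedback loops that transmit short pulses but almost block constant signals. They combine nilpotent blocks with fast rotations, as does Zabczyk's non-positive example \cite{Zab}.

\begin{definition}
A \emph{ladder} in $X$ consists of pairwise disjoint band projections $\Pi_N$, $N\ge1$, with $\sum_N\Pi_Nx=x$ for all $x\in X$, integers $n_N\ge1$, and commuting positive operators $V_N,W_N$ on $X_N:=\Pi_NX$, subject to the following conditions. With
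\begin{align*}
w_N:=\lceil\sqrt{n_N}\,\rceil,\qquad\M_N:=\frac1{n_N}\sum_{j=0}^{n_N-1}V_N^j,\qquad H_N:=\frac1{w_N}\sum_{j=0}^{w_N-1}V_N^j,
\end{align*}
there are $C,\gamma>0$ such that
\begin{itemize}
\item[(L1)] $\|\bigoplus_NW_N\|\le C$, and $\|\bigoplus_NV_N^{j_N}\|\le C$ for all choices of integers $j_N\ge0$;
\item[(L2)] $W_NV_N^{n_N}=W_N$ and $W_N^{N+1}=0$ for all $N$;
\item[(L3)] $\|W_N\M_N\|\le C2^{-N}$ and $\|W_N^NH_N\|\ge\gamma^N$ for all $N$.
\end{itemize}
\end{definition}

\begin{lemma}\label{L:ladder}
If $X$ has a ladder, then there are a generator $A$ of a positive C$_0$-semigroup on $X$ and $P\in\calL_+(X)$ such that
\begin{align}\label{bad}
\omega_0(A)<0,\qquad r(R(0,A)P)=0,\qquad\omega_0(A+P)>0.
\end{align}
\end{lemma}
\begin{proof}
Put $T(t):=e^{-t}\bigoplus_Ne^{tn_N(V_N-I)}$. On finitely many blocks, $e^tT(t)$ is a countable convex combination of the operators $\bigoplus V_N^{j_N}$, with Poisson weights. So $\|T(t)\|\le Ce^{-t}$, and by density $\T$ is a positive C$_0$-semigroup. Let $A$ be its generator, $W:=\bigoplus_NW_N$, and $P:=\rho W$ with $\rho>e/\gamma$. Then $P$ commutes with $\T$.

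Fix $N$ and write $n=n_N$. Since $(\frac n{n+1})^n\le\frac12$, condition (L2) gives
\begin{align*}
0\le R(0,A)W|_{X_N}=\frac1{n+1}\sum_{j\ge0}\Big(\frac n{n+1}\Big)^jV_N^jW_N\le2W_N\M_N.
\end{align*}
Hence $R(0,A)W$ is nilpotent on $X_1\oplus\dots\oplus X_N$ and has norm at most $2C2^{-N}$ on the complementary band. As $N$ is arbitrary, $r(R(0,A)P)=0$.

Let $\ell:=Nn$ and $0\le j<w_N$, so that $j^2\le\ell$. From $\ell!\le e\sqrt\ell\,(\ell/e)^\ell$ we get
\begin{align*}
e^{-\ell}\frac{\ell^{\ell+j}}{(\ell+j)!}\ge\frac1{e\sqrt\ell}\prod_{i=1}^j\Big(1+\frac i\ell\Big)^{-1}\ge\frac1{e^2\sqrt N\,w_N}.
\end{align*}
Therefore $e^{Nn(V_N-I)}\ge e^{-2}N^{-1/2}V_N^{Nn}H_N$. Moreover, $S(N)=e^{NP}T(N)\ge P^NT(N)$, because $N^N\ge N!$. By (L2) and (L3),
\begin{align*}
\|S(N)\|\ge e^{-2}N^{-1/2}(\rho\gamma/e)^N.
\end{align*}
Thus $\omega_0(A+P)>0$.
\end{proof}

\begin{remark}\label{R:transfer}
Ladders can be transferred. Let $Z$ have a ladder with bands $Z_N$. Let $\iota:Z\to X$ and $\pi:X\to Z$ be positive with $\pi\iota=I$. Suppose that $X$ decomposes into bands $X_N$ as in the definition, with $\iota Z_N\subset X_N$ and $\pi X_N\subset Z_N$. Then the operators $\iota V_N\pi$ and $\iota W_N\pi$ form a ladder in $X$. Indeed, $\bigoplus(\iota V_N\pi)^{j_N}\le I+\iota(\bigoplus V_N^{j_N})\pi$, and the other norms change at most by the factor $\|\iota\|\|\pi\|$. Below, $X$ is a function space and $\pi$ averages over disjoint sets. We take for $X_N$ the functions supported in the sets that belong to $Z_N$, and assign the rest of the measure space to $X_1$. Then $\sum_N\Pi_Nx=x$ by dominated convergence.
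\end{remark}

The main construction comes next. It uses transference \cite{CW} and an estimate of Rosenthal type \cite{Ros} for pairwise independent variables.

\begin{proposition}\label{P:Bochner}
Let $1<\nu<\infty$, and let $E$ be a Banach lattice that is not lattice isomorphic to any space $L^\nu(\mu)$. Then $\ell^\nu(E)$ has a ladder in which each band consists of finitely many copies of $E$ and each $V_N$ permutes these copies.
\end{proposition}
\begin{proof}
A Banach lattice has an upper $\nu$-estimate if $\|\sum x_i\|\le c(\sum\|x_i\|^\nu)^{1/\nu}$ for all finite disjoint families, and a lower $\nu$-estimate if the reverse inequality holds with some $c>0$. A lattice with both estimates is lattice isomorphic to an $L^\nu$-space, and $E$ has an upper $\nu$-estimate if and only if $E'$ has a lower $\nu'$-estimate; see \cite[Thm.~1.b.12 and Prop.~1.f.5]{LT}. So for one of the triples
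\begin{align*}
(Y,Y^\sharp,\alpha)=(E,E',\nu)\qquad\text{or}\qquad(Y,Y^\sharp,\alpha)=(E',E,\nu'),
\end{align*}
the lattice $Y^\sharp\subset Y'$ has no lower $\alpha'$-estimate. We first build a ladder in $\ell^\alpha(Y)$.

\emph{Step 1: kernels.} Let $\eps>0$. There is a nonzero finitely supported $\phi:\Z\to Y^\sharp_+$ with $\|\sum_i\phi_i\|\le\eps(\sum_i\|\phi_i\|^{\alpha'})^{1/\alpha'}$. Consider the convolution
\begin{align*}
\ell^\alpha(\Z;Y)\to\ell^\alpha(\Z),\qquad(\phi*g)_l:=\sum_i\langle\phi_i,g_{l-i}\rangle.
\end{align*}
Evaluation at $l=0$ shows that its norm is at least $(\sum_i\|\phi_i\|^{\alpha'})^{1/\alpha'}$. We scale $\phi$ so that the convolution has norm $1$. Then $\|\sum_i\phi_i\|\le\eps$. Moreover, there are $d\ge1$ and $f:\Z\to Y_+$, supported in $\{1,\dots,d\}$, with $\|f\|_{\ell^\alpha(\Z;Y)}=1$ and $\|\phi*f\|_\alpha\ge\frac12$.

Fix $N$. Choose such data $(\phi^k,f^k,d_k)$ successively for $k=N,N-1,\dots,0$, with
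\begin{align*}
\eps_N:=1,\qquad\eps_k:=2^{-N}d_{k+1}^{-\alpha-1}\quad(k<N).
\end{align*}

\emph{Step 2: random progressions.} Let $n>\max_kd_k$ be a large prime and $\Gamma:=\Z/n\Z$. We give $\Gamma^{N+2}$ the uniform probability and write its points as $(t,\xi)=(t,\xi_0,\dots,\xi_N)$. Norms of functions are taken in $L^\alpha(\Gamma^{N+2})$ or $L^\alpha(\Gamma^{N+2};Y)$. Let $Vg(t,\xi):=g(t-1,\xi)$, and define $w$, $\M$ and $H$ from $V$ and $n$ as in the definition of a ladder. Thus $\M$ is the average over $t$. For a $Y$-valued function $g$ and a scalar function $a$, put
\begin{align*}
(Q_kg)(t,\xi):=\sum_i\langle\phi_i^k,g(t-i\xi_k,\xi)\rangle,\qquad(J_ka)(t,\xi):=\sum_i\tilde a(t-i\xi_k,\xi)f_i^k,
\end{align*}
where $\tilde a$ is the average of $a$ over the variable $\xi_k$. These operators are positive and commute with $V$. They satisfy
\begin{align}\label{QJ}
\|Q_k\|\le1,\qquad\|Q_k\M\|\le\eps_k,\qquad\|J_k\|\le d_k.
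\end{align}
The last two bounds are immediate. For the first, apply the convolution with $\phi^k$ to longer and longer sections of the periodic sequence $l\mapsto g(t+l\xi_k,\xi)$. This gives the corresponding inequality for the $\alpha$-th power means over one period. Then average the $\alpha$-th powers over $(t,\xi)$.

We claim that, for $a\ge0$,
\begin{align}\label{Rosenthal}
\|J_ka\|\le2\|a\|+d_k^{\alpha+1}\|\M a\|.
\end{align}
Write $d=d_k$ and freeze the variables $\xi_l$ with $l\ne k$. Then $\tilde a$ is a function of $t$ alone; let $\bar a$ be its mean. Since $n>d$ is prime, the functions $y_i:=\tilde a(t-i\xi_k)$ of $(t,\xi_k)$, $1\le i\le d$, are pairwise independent and distributed like $\tilde a$. Let $\chi_i$ be the indicator of $\{y_i>d^\alpha\bar a\}$, an event of probability at most $d^{-\alpha}$. We have
\begin{align*}
\|J_ka(t,\xi)\|_Y\le\sum_i\|f_i^k\|\chi_iy_i+d^{\alpha+1}\bar a.
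\end{align*}
Distinguishing whether one or several of the $\chi_i$ are nonzero, we also have
\begin{align*}
\Big(\sum_i\|f_i^k\|\chi_iy_i\Big)^\alpha\le\sum_i\|f_i^k\|^\alpha y_i^\alpha\Big(1+d^{\alpha-1}\sum_{j\ne i}\chi_j\Big).
\end{align*}
By pairwise independence, the mean of the right-hand side is at most twice the mean of $\tilde a^\alpha$. We now integrate over the frozen variables and use Minkowski's inequality. Since $a\mapsto\tilde a$ is a contraction commuting with $\M$, this proves \eqref{Rosenthal}.

Combining \eqref{QJ} and \eqref{Rosenthal} with $\M Q_k=Q_k\M$, we find
\begin{align}\label{step}
\|J_{k+1}Q_k\|\le3,\qquad\|J_{k+1}Q_k\M\|\le2^{-N}\qquad(0\le k<N).
\end{align}

\emph{Step 3: the blocks.} Let $Z_N$ be the $\ell^\alpha$-sum of $N+1$ copies of $L^\alpha(\Gamma^{N+2};Y)$. Put $n_N:=n$, let $V_N$ act as $V$ on each copy, and set
\begin{align*}
W_N(g_0,\dots,g_N):=(0,J_1Q_0g_0,\dots,J_NQ_{N-1}g_{N-1}).
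\end{align*}
After rescaling, the $\ell^\alpha$-sum of the $Z_N$ is $\ell^\alpha(Y)$. By \eqref{step}, conditions (L1), (L2) and the first part of (L3) hold with $C=3$.

Let $b\ge0$ be independent of $\xi_k,\dots,\xi_N$. Then
\begin{align*}
(Q_kJ_kb)(t,\xi)=\sum_l(\phi^k*f^k)_l\,b(t-l\xi_k,\xi).
\end{align*}
This function is independent of $\xi_{k+1},\dots,\xi_N$. Since $(\sum_ls_l)^\alpha\ge\sum_ls_l^\alpha$ for $s_l\ge0$, its norm is at least $\frac12\|b\|$.

Let $a$ be the indicator of $\{0\le t<2w\}$. Then $Ha=1$ for at least $w$ values of $t$, so $\|Ha\|\ge\frac12\|a\|$. Also $\|\M a\|=(2w/n)^{1/\alpha'}\|a\|$. Since $\alpha>1$, \eqref{Rosenthal} gives $\|J_0a\|\le3\|a\|$ if $n$ is large enough. Using $\|Q_N\|\le1$, we conclude that
\begin{align*}
\|W_N^NH_N(J_0a,0,\dots,0)\|\ge\|Q_NJ_N\cdots Q_0J_0Ha\|\ge2^{-N-2}\|a\|\ge24^{-N}\|J_0a\|.
\end{align*}
So (L3) holds with $\gamma=1/24$.

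If $Y=E$, we are done. If $Y=E'$, then $W_N$ is a finite matrix whose entries are finite sums of maps $x'\mapsto\langle x',\phi\rangle f$ with $\phi\in E_+$ and $f\in E'_+$. Hence $W_N$ and $V_N$ are adjoints of positive operators on a finite $\ell^\nu$-sum of copies of $E$. These operators commute, and passing to adjoints preserves norms, so they satisfy (L1)--(L3).
\end{proof}

Recall that the norm of $L^{\nu(\cdot)}(0,1)$ is $\inf\{\la>0:\int_0^1|f(y)/\la|^{\nu(y)}dy\le1\}$, the Luxemburg norm of the modular $\int_0^1|f(y)|^{\nu(y)}dy$. The embeddings of sequence spaces in the next two proofs are of a standard kind; we include the details.

\begin{proposition}\label{P:variable}
Let $\nu:(0,1)\to[1,\infty)$ be bounded and measurable, with infinite essential range. Then $L^{\nu(\cdot)}(0,1)$ has a ladder.
\end{proposition}
\begin{proof}
For each $N$ choose $\nu_{N,0}<\dots<\nu_{N,N}$ in the essential range, and an integer $w_N\ge N+2$ with
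\begin{align}\label{choice}
\sum_{k<N}w_N^{1/\nu_{N,k+1}-1/\nu_{N,k}}\le2^{-N}.
\end{align}
Put $n_N:=w_N^2$. Let $Z$ be the space of families $z_{N,k}:\Z/n_N\Z\to\R$, $0\le k\le N$, with the Luxemburg norm of
\begin{align*}
\varrho(z):=\sum_Nw_N^{-1}\sum_{k,t}|z_{N,k}(t)|^{\nu_{N,k}}.
\end{align*}
We omit the index $N$ inside a block. Let $V$ be the shift in $t$, and let
\begin{align*}
W(z_0,\dots,z_N):=(0,Hz_0,\dots,Hz_{N-1}).
\end{align*}
Shifts preserve $\varrho$, and (L2) is clear. If $\varrho(z)\le1$, Jensen's inequality gives $|Hz_k|^{\nu_k}\le H|z_k|^{\nu_k}\le1$. Hence $|Hz_k|^{\nu_{k+1}}\le H|z_k|^{\nu_k}$, and (L1) holds with $C=1$. Also $|\M z_k|\le w^{-1/\nu_k}$, while the constant $1$ on level $k+1$ has norm $w^{1/\nu_{k+1}}$. So $\|W\M\|\le2^{-N}$ by \eqref{choice}. The indicator of $(N+2)w$ consecutive points on level $0$ has norm at most $N+2$. Its image under $W^NH$ equals $1$ on at least $w$ points, and thus has norm at least $1$. So (L3) holds with $\gamma=1/3$.

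It remains to transfer this ladder. After rescaling and enumerating the coordinates, $Z$ is the sequence space with modular $\sum_{i\ge1}|\zeta_i|^{\nu_i}$, where each $\nu_i$ lies in the essential range. Since Lebesgue measure has no atoms, there are disjoint sets $\Omega_i$ of positive measure on which $|\nu(y)-\nu_i|\le1/i$. Put
\begin{align*}
x_i:=|\Omega_i|^{-1/\nu(\cdot)}\1_{\Omega_i},\qquad\iota\zeta:=\sum_i\zeta_ix_i,\qquad(\pi f)_i:=\frac1{|\Omega_i|}\int_{\Omega_i}\frac{f(y)}{x_i(y)}\,dy.
\end{align*}
Then $\pi\iota=I$. Let $\sigma_i:=\max\{1,\nu_i-1/i\}$. For $y\in\Omega_i$, treating $s\le2^{-i}$ and $s>2^{-i}$ separately, we see that
\begin{align*}
s^{\nu(y)}\le2s^{\nu_i}+2^{-i}\quad(0\le s\le1),\qquad s^{\sigma_i}\le4s^{\nu(y)}+2^{-i}\quad(s\ge0).
\end{align*}
The first inequality gives $\|\iota\|\le3$. The second, with Jensen's inequality, gives $\sum_i|(\pi f)_i|^{\sigma_i}\le5$ for $\|f\|\le1$. Since $1\le\sigma_i\le\nu_i$, it follows that $\|\pi\|\le5$. Now Remark \ref{R:transfer} applies.
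\end{proof}

\begin{theorem}\label{T:sharp}
The following assertions hold.
\begin{itemize}
\item[(i)] Let $1<\nu<\infty$, let $\Omega$ be a $\sigma$-finite measure space with $\dim L^\nu(\Omega)=\infty$, and let $E$ be a Banach lattice. Then $L^\nu(\Omega;E)$ has the small-gain property if and only if $E$ is lattice isomorphic to an $L^\nu$-space.
\item[(ii)] Let $1<\sigma,\nu<\infty$. The Lorentz space $L^{\sigma,\nu}(0,1)$ has the small-gain property if and only if $\sigma=\nu$.
\item[(iii)] Let $\nu:(0,1)\to[1,\infty)$ be bounded and measurable. Then $L^{\nu(\cdot)}(0,1)$ has the small-gain property if and only if the essential range of $\nu$ is finite.
\end{itemize}
Whenever the property fails for one of these spaces, there are a generator $A$ of a positive C$_0$-semigroup and a bounded positive operator $P$ on it that satisfy \eqref{bad}.
\end{theorem}
\begin{proof}
In the affirmative cases, $X$ is lattice isomorphic to a finite direct sum of Lebesgue spaces $E_i$. With the corresponding positive injections $\iota_i$ and projections $\pi_i$, we have $P=\sum_i(P\iota_i)\pi_i$. So case (a) of Theorem \ref{T:main} applies to every $P$.

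In the other cases it suffices to find a ladder, since \eqref{bad} contradicts \eqref{SG} with $B=0$. For (iii) this is Proposition \ref{P:variable}. For (i), choose infinitely many disjoint subsets of $\Omega$ of finite positive measure. Their normalized indicators embed $\ell^\nu(E)$ into $L^\nu(\Omega;E)$, and averaging over them gives a positive left inverse. Apply Proposition \ref{P:Bochner} and Remark \ref{R:transfer}.

For (ii) let $\sigma\ne\nu$ and $E:=\ell^{\sigma,\nu}$. The sum of $m$ unit vectors has norm comparable to $m^{1/\sigma}$, so Proposition \ref{P:Bochner} applies to $E$. The projections onto the first $m$ coordinates of $E$ commute with $V_N$ and converge strongly to the identity. Compressing each $W_N$ by such a projection, with $m$ large depending on $N$, preserves (L1)--(L3) with $\gamma/2$ in place of $\gamma$. We obtain a ladder in a space $Z=(\bigoplus_j\ell^{\sigma,\nu}_{m_j})_{\ell^\nu}$ with finite $m_j$.

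Choose $\mu_j>0$ with $m_1\mu_1\le\frac12$ and $m_{j+1}\mu_{j+1}\le\frac12\mu_j$, and disjoint sets $\Omega_{j,i}\subset(0,1)$, $1\le i\le m_j$, of measure $\mu_j$. Put $\iota z:=f:=\sum_jf_j$, where $f_j:=\mu_j^{-1/\sigma}\sum_iz_{j,i}\1_{\Omega_{j,i}}$. In terms of the distribution function $d_f(\la)=|\{|f|>\la\}|$, the Lorentz norm satisfies
\begin{align*}
\|f\|^\nu\asymp\int_0^\infty\la^{\nu-1}d_f(\la)^{\nu/\sigma}\,d\la.
\end{align*}
Each nonzero term of the sequence $(d_{f_j}(\la))_j$ is at most half the preceding nonzero term. Hence $d_f^{\nu/\sigma}\asymp\sum_jd_{f_j}^{\nu/\sigma}$, and $\|\iota z\|^\nu\asymp\sum_j\|z_j\|^\nu$. Averaging over the sets $\Omega_{j,i}$ is a positive projection onto $\iota Z$. It is bounded on $L^1$ and $L^\infty$, and so on $L^{\sigma,\nu}$ by interpolation. Remark \ref{R:transfer} completes the proof.
\end{proof}

Part (i) contains a converse to Weis' theorem.

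\begin{corollary}
Let $\nu$, $\Omega$ and $E$ be as in Theorem \ref{T:sharp}{\rm(i)}. Every positive C$_0$-semigroup on $L^\nu(\Omega;E)$ has spectrum determined growth if and only if $E$ is lattice isomorphic to an $L^\nu$-space.
\end{corollary}
\begin{proof}
Sufficiency is Weis' theorem \cite{Weis1} that $s(A)=\omega_0(A)$ for positive semigroups on Lebesgue spaces. For necessity, \eqref{bad} and \eqref{spectral} give $s(A+P)<0<\omega_0(A+P)$.
\end{proof}

\section{Application}\label{Sec:5}
We turn to a vector-valued analogue of the renewal equation in \cite[Sect.~4]{ELLC}:
\begin{align}\label{renewal}
\begin{cases}
\partial_tz(t,a)+\partial_az(t,a)=\mathcal Gz(t,a),&t,a>0,\\
z(t,0)=\displaystyle\int_0^\infty\beta(a)z(t,a)\,da+u(t),&t>0.
\end{cases}
\end{align}
The value $z(t,a)$ lies in a Banach lattice $E$ and describes the individuals of age $a$ by species, position or trait. Migration and mortality are modelled by the generator $\mathcal G$ of a positive semigroup $(e^{t\mathcal G})_{t\ge0}$ on $E$ with $\omega_0(\mathcal G)<0$. The birth law $\beta:\R_+\to\calL_+(E)$ is bounded and strongly measurable. We assume neither compactness nor smoothing. The next generation operator is
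\begin{align*}
\mathcal Rv:=\int_0^\infty\beta(a)e^{a\mathcal G}v\,da,\qquad v\in E.
\end{align*}

Take $X:=L^1(\R_+;E)$ and $U:=E$. Let $A$ generate the semigroup given by $(T(t)f)(a)=e^{t\mathcal G}f(a-t)$ for $a>t$ and $(T(t)f)(a)=0$ for $a\le t$. Put
\begin{align*}
(D_0v)(a):=e^{a\mathcal G}v,\qquad B:=-A_{-1}D_0,\qquad\Lambda f:=\int_0^\infty\beta(a)f(a)\,da,\qquad P:=B\Lambda.
\end{align*}
We have $\int_0^tT_{-1}(s)Bv\,ds=(I-T(t))D_0v=\1_{[0,t]}D_0v$. It follows, first for step functions and then by density, that
\begin{align*}
(\Phi_tu)(a)=\1_{[0,t]}(a)\,e^{a\mathcal G}u(t-a).
\end{align*}
Hence $B$ and $P$ are positive and $L^1$-admissible, and \eqref{sys} is $eL^q$-ISS for every $q$ by H\"older's inequality. The integral equation defining solutions of \eqref{pert} is \eqref{renewal} integrated along characteristics. Furthermore,
\begin{align*}
r(R(0,A_{-1})P)=r(D_0\Lambda)=r(\Lambda D_0)=r(\mathcal R).
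\end{align*}

Let $E=L^{\nu_1}(\Omega_1)\times\dots\times L^{\nu_k}(\Omega_k)$ with arbitrary exponents in $[1,\infty)$. In general $X$ is not a Lebesgue space, but $P$ factors through $E$. Case (a) of Theorem \ref{T:main} gives, for every $1\le q\le\infty$,
\begin{align*}
\text{\eqref{renewal} is $eL^q$-ISS}\iff r(\mathcal R)<1.
\end{align*}

Now let $E$ be a space from Theorem \ref{T:sharp} without the small-gain property, for instance $L^2(0,1;L^1(0,1))$. Let $\mathcal G$ and a constant $\beta$ be a pair on $E$ as in \eqref{bad}. Then $\mathcal R=\beta R(0,\mathcal G)$ has spectral radius $0$. For $u=0$, however, the total population $y(t):=\int_0^\infty z(t,a)\,da$ satisfies
\begin{align*}
y(t)=e^{t\mathcal G}y(0)+\int_0^te^{a\mathcal G}\beta y(t-a)\,da.
\end{align*}
Thus $y(t)=e^{t(\mathcal G+\beta)}y(0)$, and $\|S(t)\|\ge\|e^{t(\mathcal G+\beta)}\|$ grows exponentially. On these spaces the reproduction number $r(\mathcal R)$ does not decide stability.

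\section{Conclusion}
We have characterized the robustness of exponential ISS under positive $L^p$-admissible perturbations, $p<\infty$, without assuming spectrum determined growth. On any Banach lattice, the static gain decides stability when the feedback is dominated by finitely many positive admissible channels through Lebesgue spaces or $AM$-spaces. For unrestricted feedback, Theorem \ref{T:sharp} identifies the spaces on which this remains true within three families. Our construction in $L^\nu(\Omega;E)$ uses $\nu>1$, and we do not know whether Theorem \ref{T:sharp}(i) holds for $\nu=1$. Feedback through unbounded observation operators is also not covered here.

\end{document}
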